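\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{\widetilde{v}_n}
\newcommand{\hpi}{\widehat{\pi}_n}
\newcommand{\hQ}{\widehat{Q}_n}
\newcommand{\Reg}{\mathfrak{R}_n}
\newcommand{\KL}{\mathrm{KL}}

\title{Importance-Weighted Offline Learning with a Single Tail Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline policy optimization in stochastic contextual bandits, where a policy must be chosen from a given class using data logged by a behavior policy. \citet{GNP24} proved that maximizing the ``implicit exploration'' value estimate gives a regret bound that involves the coverage of the comparator policy only. Their proof controls the upper and lower tails of the estimator with two different concentration inequalities. We give a shorter proof that uses neither. It bounds the probability that a poor policy scores at least as well as the comparator, and its only analytic ingredient is $1+x\le e^x$. The resulting bound is slightly stronger than the original in both of its terms. We also carry the argument over to the PAC-Bayesian version of the algorithm.
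\end{abstract}

\section{Introduction}

In offline policy optimization, a learner has to choose a decision rule from a log of past decisions and their rewards. Importance weighting turns the log into an estimate of the value of each candidate policy, but these estimates are unreliable for policies whose actions were rarely logged. The usual remedy is to subtract an explicit penalty from them \citep{SJ15,WKS24}. \citet{GNP24} showed that it is enough to add a constant $\gamma$ to the denominators of the importance weights, as in the \emph{implicit exploration} (IX) estimator of \citet{KNVM14} and \citet{Neu15}. Their main theorem bounds the regret of the resulting algorithm, PIWO-IX, without any lower bound on the logging probabilities.

Our contribution is a simpler proof of this theorem, for the same algorithm and under the same assumptions. The algorithm depends on the value estimates only through their differences, so we study the difference of two estimates directly. One line of algebra bounds the exponential of this difference, for a single observation, by an affine function of two importance-weighted rewards whose means are known. Markov's inequality and one union bound then finish the proof. No confidence interval for the value of a policy is constructed, and no variance is computed.

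Two ideas in the proof come from earlier work. Ruling out poor hypotheses one at a time is the classical ``Occam's razor'' argument \citep{BEHW87}, and doing so through an exponential moment of the excess loss is standard in the study of fast rates; see in particular \citet[Section~2]{MW14} and \citet{EGMRW15}. Bounding the exponential of one IX estimate by an affine function of the ordinary importance-weighted estimate is due to \citet{Neu15}. The step we add is inequality~\eqref{eq:key}, a version of this bound for signed differences, which makes a separate analysis of the comparator unnecessary.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \citet{GNP24}. There is a context space $\mathcal X$ and a finite action set $\mathcal A$. A policy $\pi$ assigns to each context $x$ a distribution $\pi(\cdot|x)$ over actions. The data are $n$ i.i.d.\ triples $(X_t,A_t,R_t)$. The context $X_t$ has an unknown distribution $\nu$, the action $A_t$ is drawn from a known behavior policy $\mu(\cdot|X_t)$, and the reward $R_t\in[0,1]$ has conditional mean $r(X_t,A_t)$. We write $\mu_t=\mu(A_t|X_t)$. The behavior policy may give some actions probability zero, but $\mu_t>0$ almost surely.

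With $X\sim\nu$ and $c>0$, the \emph{value} and the \emph{smoothed coverage ratio} of a policy $\pi$ are
\[
v(\pi)=\E\Bigl[\sum_a \pi(a|X)\,r(X,a)\Bigr],
\qquad
C_c(\pi)=\E\Bigl[\sum_a\frac{\pi(a|X)\,r(X,a)}{\mu(a|X)+c}\Bigr].
\]
Averaging over the reward and the action, and using $\frac{m}{m+c}=1-\frac{c}{m+c}$, gives
\begin{equation}\label{eq:means}
\E\Bigl[\frac{\pi(A_t|X_t)R_t}{\mu_t}\Bigr]\le v(\pi),
\qquad
\E\Bigl[\frac{\pi(A_t|X_t)R_t}{\mu_t+c}\Bigr]=v(\pi)-c\,C_c(\pi).
\end{equation}
The first relation is an inequality because actions with $\mu(a|x)=0$ contribute only to its right-hand side.

Given a finite policy class $\Pi$ and a parameter $\gamma>0$, PIWO-IX returns
\[
\hpi\in\operatorname*{arg\,max}_{\pi\in\Pi}\tv(\pi),
\qquad\text{where}\qquad
\tv(\pi)=\frac1n\sum_{t=1}^n\frac{\pi(A_t|X_t)R_t}{\mu_t+\gamma},
\]
with ties broken arbitrarily. Its \emph{regret} against a comparator $\pi^*$ is $\Reg(\pi^*)=v(\pi^*)-v(\hpi)$. Throughout, $\delta\in(0,1)$.

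\section{Two-tail analyses of pessimistic offline learning}\label{sec:earlier}

The main theorem of \citet[Section~4]{GNP24} says that, with probability at least $1-\delta$, every $\pi^*\in\Pi$ satisfies
\begin{equation}\label{eq:GNP}
\Reg(\pi^*)\le\frac{\log(2|\Pi|/\delta)}{\gamma n}+2\gamma C_\gamma(\pi^*).
\end{equation}
Their proof, which is the simplest one we know of, has three parts. The first shows that no value is overestimated by much. It applies the inequality $\log(1+y)\ge y/(1+y/2)$ as in \citet{Neu15}, then a Chernoff bound and a union bound. The second shows that no value is underestimated by much more than $2\gamma C_\gamma(\pi)$. It applies $e^{-y}\le1-y+y^2/2$, bounds the second moment of the IX-weighted reward by $C_\gamma(\pi)$, and uses another Chernoff bound and another union bound. The third part intersects the two events and chains the two estimates through the definition of $\hpi$.

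Later work obtains better guarantees by changing the algorithm. \citet{SAAC24} introduce a logarithmically smoothed estimator and prove a pair of one-sided inequalities for it. \citet{RKKJ25} select policies with a betting-based confidence bound, whose distance from the true value is again controlled from both sides. Closer in spirit to our argument, \citet{HS26} adjust the logarithmically smoothed estimator so as to bound the value of a policy relative to that of the behavior policies. These results concern other algorithms, so they do not yield~\eqref{eq:GNP} for PIWO-IX.

The proof in the next section uses only \eqref{eq:means}, the inequality $1+x\le e^x$, one Chernoff bound and one union bound. The original proof needs all of these too. Its remaining ingredients are dropped: the logarithmic inequality, the quadratic inequality, the second-moment estimate, the second Chernoff bound and the other two union bounds.

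\section{Pessimism via pairwise comparisons}\label{sec:main}

We prove the theorem in the following form.

\begin{theorem}\label{thm:main}
For any $\gamma>0$, with probability at least $1-\delta$, PIWO-IX satisfies
\[
\Reg(\pi^*)\le\frac{\log(|\Pi|/\delta)}{\gamma n}+2\gamma C_{2\gamma}(\pi^*)
\qquad\text{for all }\pi^*\in\Pi\text{ simultaneously.}
\]
\end{theorem}

Since $C_{2\gamma}\le C_\gamma$, this implies~\eqref{eq:GNP}. Substituting $\gamma=\sqrt{\log(2|\Pi|/\delta)/n}$ into~\eqref{eq:GNP} gives the second statement of the original theorem,
\[
\Reg(\pi^*)\le\bigl(2C_\gamma(\pi^*)+1\bigr)\sqrt{\frac{\log(2|\Pi|/\delta)}{n}}.
\]

The idea of the proof is that exponentiating a difference of IX-weighted rewards costs no more than moving their common denominator $\mu_t+\gamma$ by $\gamma$ in either direction. At worst, one policy is then weighted by $1/\mu_t$ and the other by $1/(\mu_t+2\gamma)$. Both cases are covered by~\eqref{eq:means}.

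\begin{lemma}\label{lem:pair}
For any two policies $\pi$ and $\pi^*$, let $\Delta(\pi,\pi^*)=v(\pi^*)-v(\pi)-2\gamma C_{2\gamma}(\pi^*)$. Then
\[
\E\bigl[e^{\gamma n(\tv(\pi)-\tv(\pi^*))}\bigr]\le e^{-\gamma n\Delta(\pi,\pi^*)}.
\]
\end{lemma}

\begin{proof}
Let $p_t=\pi(A_t|X_t)R_t$ and $q_t=\pi^*(A_t|X_t)R_t$. Both lie in $[0,1]$, so $Z_t=\gamma(p_t-q_t)/(\mu_t+\gamma)$ is less than $1$. From $e^{-Z_t}\ge1-Z_t>0$ we get
\begin{equation}\label{eq:key}
e^{Z_t}\le\frac1{1-Z_t}
=1+\frac{\gamma p_t-\gamma q_t}{\mu_t+\gamma(1-p_t+q_t)}
\le1+\frac{\gamma p_t}{\mu_t}-\frac{\gamma q_t}{\mu_t+2\gamma},
\end{equation}
where the last step uses $0\le1-p_t+q_t\le2$. By~\eqref{eq:means}, the right-hand side has mean at most $1-\gamma\Delta(\pi,\pi^*)\le e^{-\gamma\Delta(\pi,\pi^*)}$. The lemma follows because the $Z_t$ are independent and sum to $\gamma n(\tv(\pi)-\tv(\pi^*))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
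Call $\pi\in\Pi$ \emph{bad} if $\gamma n\Delta(\pi,\pi^*)>\log(|\Pi|/\delta)$ for some $\pi^*\in\Pi$. This property does not depend on the data, and the claimed bound fails exactly when $\hpi$ is bad. For a bad $\pi$ and a corresponding $\pi^*$, Markov's inequality and Lemma~\ref{lem:pair} give
\[
\mathbb P[\hpi=\pi]\le\mathbb P\bigl[\tv(\pi)\ge\tv(\pi^*)\bigr]\le e^{-\gamma n\Delta(\pi,\pi^*)}<\frac{\delta}{|\Pi|}.
\]
Summing over the at most $|\Pi|$ bad policies proves the theorem.
\end{proof}

\section{A PAC-Bayesian extension}\label{sec:PB}

The proof of the main theorem is now complete. This section shows that pairwise comparisons also handle the extension to infinite classes in \citet[Section~5]{GNP24}.

Let $\Pi$ be a measurable class of policies, with $\pi(a|x)$ jointly measurable in $(\pi,x)$. Extend $v$, $\tv$ and $C_c$ to distributions over $\Pi$ by averaging. For a prior $P$ and a parameter $\lambda>0$, PAC-Bayesian PIWO-IX returns the Gibbs posterior $\hQ$, defined by
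\[
\frac{d\hQ}{dP}(\pi)=\frac{e^{\lambda\tv(\pi)}}{\int e^{\lambda\tv}\,dP}.
\]
Its regret against a distribution $Q^*$ is $\Reg(Q^*)=v(Q^*)-v(\hQ)$.

\begin{theorem}\label{thm:PB}
Let $(\lambda,c)$ be either $(\gamma n,2\gamma)$ or $(2\gamma n,\gamma)$. With probability at least $1-\delta$, every distribution $Q^*$ over $\Pi$ satisfies
\[
\Reg(Q^*)\le\frac{\KL(Q^*\|P)+\log(1/\delta)}{\lambda}+2\gamma C_c(Q^*).
\]
\end{theorem}

The choice $\lambda=2\gamma n$ is the one made by \citet{GNP24}, and for it the theorem gives their bound with the first term halved. The choice $\lambda=\gamma n$ needs only Lemma~\ref{lem:pair}. The larger value needs the following variant, whose slightly longer proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:pair2}
For any two policies $\pi$ and $\pi^*$,
\[
\E\bigl[e^{2\gamma n(\tv(\pi)-\tv(\pi^*))}\bigr]\le e^{-2\gamma n(v(\pi^*)-v(\pi)-2\gamma C_\gamma(\pi^*))}.
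\]
\end{lemma}

The union bound is now replaced by the standard change of measure for Gibbs posteriors \citep{Zha06,Cat07}.

\begin{proof}[Proof of Theorem~\ref{thm:PB}]
Fix $Q^*$ with $D=\KL(Q^*\|P)<\infty$; for other $Q^*$ there is nothing to prove. By Jensen's inequality,
\[
\int e^{\lambda\tv}\,dP\ge\int e^{\lambda\tv-\log(dQ^*/dP)}\,dQ^*\ge e^{\lambda\tv(Q^*)-D}.
\]
The mixture $\pi^*=\int\pi\,dQ^*(\pi)$ is a policy with the same $v$, $\tv$ and $C_c$ as $Q^*$. Using Jensen's inequality, then the last display, and then Lemma~\ref{lem:pair} or~\ref{lem:pair2}, we get
\begin{align*}
\E\bigl[e^{-\lambda v(\hQ)}\bigr]
\le\E\Bigl[\int e^{-\lambda v(\pi)}\,d\hQ(\pi)\Bigr]
&\le\int e^{D-\lambda v(\pi)}\,\E\bigl[e^{\lambda(\tv(\pi)-\tv(\pi^*))}\bigr]\,dP(\pi)\\
&\le e^{D-\lambda(v(Q^*)-2\gamma C_c(Q^*))}.
\end{align*}
By Markov's inequality, $e^{-\lambda v(\hQ)}\le\E[e^{-\lambda v(\hQ)}]/\delta$ with probability at least $1-\delta$. This event does not depend on $Q^*$, and taking logarithms on it gives the claim.
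\end{proof}

\section{Discussion}

We close with three remarks on the argument.

\paragraph{Constants.}
Using Lemma~\ref{lem:pair2} in place of Lemma~\ref{lem:pair} in the proof of Theorem~\ref{thm:main} gives the bound $\frac{\log(|\Pi|/\delta)}{2\gamma n}+2\gamma C_\gamma(\pi^*)$. Its first term is less than half of that in~\eqref{eq:GNP}, where a deviation term is paid once for each tail.

\paragraph{Coverage matters only where the policies disagree.}
Differences of policy values can be easier to estimate than the values themselves \citep{JU24}, and our proof reflects this. The variable $Z_t$ is unchanged if $\pi$ and $\pi^*$ are replaced by the pointwise positive parts $(\pi-\pi^*)_+$ and $(\pi^*-\pi)_+$. Moreover, the definitions of $v$ and $C_c$ and the relations~\eqref{eq:means} apply to any $[0,1]$-valued function in place of a policy. The same proof therefore shows that, with probability at least $1-\delta$, all $\pi^*\in\Pi$ satisfy
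\[
\Reg(\pi^*)\le\frac{\log(|\Pi|/\delta)}{\gamma n}+2\gamma C_{2\gamma}\bigl((\pi^*-\hpi)_+\bigr).
\]
This cancellation is lost when the two estimates are bounded separately.

\paragraph{Clipped importance weights.}
Inequality~\eqref{eq:key} works because the denominator $\mu_t+\gamma$ can be lowered by $\gamma$ without falling below $\mu_t$. The clipped denominator $\max\{\mu_t,\gamma\}$ lacks this property. \citet[Section~7]{GNP24} expected their results to carry over to clipping, but the direct analogue of~\eqref{eq:GNP} is false, even with larger constants.

To see this, take one context, two actions, and the class of the two deterministic policies. Let $\delta=0.1$ and $\gamma=\sqrt{\log(40)/n}$, with $n$ large enough that $\gamma\le1/2$, and put $h=(\gamma n)^{-1/2}$. The actions are logged with probabilities $\gamma$ and $1-\gamma$, and have deterministic rewards $1/(1+h)$ and $1$. If the first action is logged $N$ times, the clipped estimates are
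\[
\frac{N}{(1+h)\gamma n}\qquad\text{and}\qquad\frac{n-N}{(1-\gamma)n}.
\]
When $N>\gamma n+\sqrt{\gamma n}$, the first is above $1$ and the second is below $1$, so the worse action is selected. Since $\gamma\to0$ and $\gamma n\to\infty$, the central limit theorem shows that the probability of this event tends to the Gaussian tail $1-\Phi(1)>0.15>\delta$. On this event the regret is $h/(1+h)$, which is of order $n^{-1/4}$. The optimal policy has $C_\gamma(\pi^*)=1$, so the right-hand side of~\eqref{eq:GNP} is $3\gamma$, which is of order $n^{-1/2}$.

\begin{thebibliography}{99}

\bibitem[Blumer et~al.(1987)]{BEHW87}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor. \emph{Information Processing Letters}, 24(6):377--380, 1987.

\bibitem[Catoni(2007)]{Cat07}
O.~Catoni.
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56, 2007.

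\bibitem[Gabbianelli et~al.(2024)]{GNP24}
G.~Gabbianelli, G.~Neu, and M.~Papini.
Importance-weighted offline learning done right. In \emph{Algorithmic Learning Theory}, PMLR 237:614--634, 2024. Statements and section numbers refer to the September 2023 preprint, arXiv:2309.15771.

\bibitem[Haddouche and Sakhi(2026)]{HS26}
M.~Haddouche and O.~Sakhi.
Sequential off-policy learning with logarithmic smoothing. In \emph{AISTATS}, 2026. arXiv:2506.10664.

\bibitem[Jeunen and Ustimenko(2024)]{JU24}
O.~Jeunen and A.~Ustimenko.
$\Delta$-OPE: Off-policy estimation with pairs of policies. arXiv:2405.10024, 2024.

\bibitem[Koc\'ak et~al.(2014)]{KNVM14}
T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos.
Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NeurIPS}, 2014.

\bibitem[Mehta and Williamson(2014)]{MW14}
N.~A. Mehta and R.~C. Williamson.
From stochastic mixability to fast rates. In \emph{NeurIPS}, 2014. arXiv:1406.3781.

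\bibitem[Neu(2015)]{Neu15}
G.~Neu.
Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.

\bibitem[Ryu et~al.(2025)]{RKKJ25}
J.~J. Ryu, J.~Kwon, B.~Koppe, and K.-S. Jun.
Improved offline contextual bandits with second-order bounds: Betting and freezing. In \emph{COLT}, 2025. arXiv:2502.10826.

\bibitem[Sakhi et~al.(2024)]{SAAC24}
O.~Sakhi, I.~Aouali, P.~Alquier, and N.~Chopin.
Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. In \emph{NeurIPS}, 2024. arXiv:2405.14335.

\bibitem[Swaminathan and Joachims(2015)]{SJ15}
A.~Swaminathan and T.~Joachims.
Batch learning from logged bandit feedback through counterfactual risk minimization. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[van Erven et~al.(2015)]{EGMRW15}
T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson.
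Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16, 2015. arXiv:1507.02592.

\bibitem[Wang et~al.(2024)]{WKS24}
L.~Wang, A.~Krishnamurthy, and A.~Slivkins.
Oracle-efficient pessimism: Offline policy optimization in contextual bandits. In \emph{AISTATS}, 2024.

\bibitem[Zhang(2006)]{Zha06}
T.~Zhang.
Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52(4), 2006.

\end{thebibliography}

\appendix

\section{Omitted proofs}\label{app:proofs}

\subsection{The proof of Lemma~\ref{lem:pair2}}

This lemma is not used in the proof of Theorem~\ref{thm:main}. Write $e^{2z}=1+2z\varphi(z)$, where
\[
\varphi(z)=\int_0^1e^{2zu}\,du=\sum_{k\ge0}\frac{(2z)^k}{(k+1)!}.
\]
Suppose $|z|\le s<1$. The integral and $e^{2zu}\ge1+2zu$ give $\varphi(z)\ge1+z\ge1-s$. The series and $2^k\le(k+1)!$ give $\varphi(z)\le\sum_{k\ge0}s^k=1/(1-s)$.

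Let $p_t$, $q_t$ and $Z_t$ be as in the proof of Lemma~\ref{lem:pair}, and let $s_t=\gamma/(\mu_t+\gamma)$. Then $Z_t=s_t(p_t-q_t)$, so $|Z_t|\le s_t<1$. Since $s_t/(1-s_t)=\gamma/\mu_t$, we have
\[
e^{2Z_t}\le1+\frac{2s_tp_t}{1-s_t}-2s_t(1-s_t)q_t
=1+2\gamma\,\frac{p_t}{\mu_t}-2\gamma\,\frac{q_t}{\mu_t}(1-s_t)^2.
\]
By~\eqref{eq:means}, $\E[p_t/\mu_t]\le v(\pi)$. By $(1-s)^2\ge1-2s$,
\[
\E\Bigl[\frac{q_t}{\mu_t}(1-s_t)^2\Bigr]
=\E\Bigl[\sum_a\pi^*(a|X)\,r(X,a)\Bigl(1-\frac{\gamma}{\mu(a|X)+\gamma}\Bigr)^2\Bigr]
\ge v(\pi^*)-2\gamma C_\gamma(\pi^*).
\]
The equality holds even if some actions have $\mu(a|X)=0$, because their terms in the sum vanish. Using $1+x\le e^x$, we conclude that
\[
\E\bigl[e^{2Z_t}\bigr]\le e^{-2\gamma(v(\pi^*)-v(\pi)-2\gamma C_\gamma(\pi^*))}.
\]
Multiplying over the $n$ independent observations proves the lemma. \qed

\end{document}
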